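# Exact Cooperative Tile Caching Is Hard on Every Metric Network Far from a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-MEC cooperative caching, equal-size video tiles are placed on $M$ edge servers so as to minimize the average request latency. The OKSP algorithm of Xia et al. finds the exact optimum when all inter-server delays are equal, and minimum-cost flow does so for hierarchical (ultrametric) delays. Existing hardness proofs choose networks that suit their reductions, so they do not tell whether a given non-hierarchical deployment can be solved exactly.

We prove a lower bound that applies to every network with metric delays. Let $\tau$ be the least number of servers whose removal leaves a hierarchical network. By choosing only the request counts and the cache sizes, we encode any bounded 3-dimensional matching instance whose size is at most a constant fraction of $\tau$. Hence, on every polynomial-time constructible sequence of metric networks with $\tau\ge M^{\Omega(1)}$, exact caching is NP-hard, even with equal cache sizes. With arbitrary cache sizes, the optimal dependence of the run time on the total storage $K$ is $2^{\Theta(K)}$ under the Exponential Time Hypothesis. This covers servers on a line, connected bounded-degree topologies with hop delays, and pairwise distinct delays, however close to equal. We also obtain a complete dichotomy for classes of metric networks that use finitely many delay values and are closed under server removal and doubling.

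## 1 Introduction

Virtual reality (VR) video needs very low latency, and a single mobile edge computing (MEC) server can store only a small part of a catalog. Xia et al. [1] therefore split videos into equal-size tile files and let the servers of a collaboration domain fetch tiles from one another. Their optimized k-shortest paths (OKSP) algorithm computes an optimal caching scheme in time $O((KM+N)M\log N)$, for $N$ tiles, $M$ servers and total storage $K$.

Exactness rests on one assumption: a request between two servers takes the same time whichever two they are. The profit of a tile then splits into one global term and one local term per copy, which a flow network can represent. In practice, links differ in length and servers differ in load, and [1] names a finer load model as future work. It is therefore natural to ask which delay structures still admit an efficient exact algorithm.

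Hierarchical delays do [3], and arbitrary metrics do not unless P = NP [4]. However, an operator has one particular network, and only the requests and the available storage change. The servers may stand along a road, or their delays may agree to within one percent. Hardness for arbitrary metrics says nothing about such a network.

We prove a lower bound in which the network is given and cannot be altered. Throughout, delays are symmetric and satisfy the triangle inequality, and $\tau$ is the number of servers that must be removed to make them hierarchical. We make three contributions.

- We give a polynomial-time reduction that places any bounded 3-dimensional matching instance of size at most $\tau/C$ on any given network, where $C$ is an absolute constant (Theorem 5).
- We deduce NP-hardness on every efficiently constructible sequence of networks with $\tau\ge M^{\Omega(1)}$. Under the Exponential Time Hypothesis (ETH), we obtain a tight exponential bound in $K$ (Theorem 6).
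- We classify all network classes that use finitely many delay values and are closed under server removal and doubling. Either every member is hierarchical, or it is NP-hard even to approximate the optimum within some constant factor (Theorem 8).

Sect. 2 discusses earlier work and Sect. 3 defines the model. Sect. 4 builds the reduction, Sect. 5 derives its consequences, and Sect. 6 concludes.

## 2 Related Work

Some studies give exact algorithms. Leff et al. [2] solve the model with equal inter-server delays. Korupolu et al. [3] solve all hierarchical networks by minimum-cost flow, and theirs is the closest positive result. Angel et al. [5] give a dynamic program for arbitrary delays that is polynomial when the number of servers is constant.

Other studies treat general networks. Baev et al. [4] give a constant-factor approximation for metric data placement and show that the problem is APX-hard, which is the closest negative result. Etesami [6] recently obtained the factor $1+2e$. In related caching models, hardness is proved by Dehghan et al. [7], by Poularakis and Tassiulas [8] for requests that travel up a tree, and by Pathegama and Cadambe [9] for three or more files. Ganian et al. [10] analyze the parameterized complexity of hit-rate maximization. These proofs all select their own networks. To our knowledge, no earlier lower bound holds for an arbitrary prescribed metric.

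We borrow several ideas. Certifying an allocation by prices is standard in auction theory. A buyer who wants either one item or a pair of other items is the usual witness against gross substitutes, and Gul and Stacchetti [11] show that a buyer without that property can destroy equilibrium. Our difficulty is to obtain such buyers from request counts alone, while every other server of the network competes for the same tile. Lower bounds for every family of structures follow the spirit of Marx [12]. Theorem 4 is a dependent random choice argument in the form developed by Fox and Sudakov [13]; we include its proof to show that it runs in polynomial time.

## 3 System Architecture

### 3.1 Network Architecture

A *network* $G$ consists of a set $V$ of $M$ servers, a rational metric $d$ on $V$, and a rational cloud delay $L$ larger than every $d(j,k)$. We scale time so that the smallest delay between distinct servers is 1. For $S\subseteq V$, let $d(j,S)=\min_{k\in S}d(j,k)$, with $d(j,\emptyset)=L$.

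A *fork* is a set of three servers whose longest side is unique. We label it $(a,b,c)$ so that
$$d(a,c)>\max\{d(a,b),\,d(b,c)\}.$$
A network has no fork exactly when $d$ is an ultrametric, and we then call it *hierarchical*. Let $\tau(G)$ be the least number of servers that meet every fork.

### 3.2 Caching Process

Server $j$ can store $P_j\ge0$ tiles, and $K=\sum_jP_j$. Tile $i$ has demand $w_{ij}\ge0$ at server $j$. We allow rational demands, since a common scaling turns them into request counts.

A *placement* $X$ stores tile $i$ on a set $S_i\subseteq V$ and respects all capacities. Each request is served by the nearest copy, or by the cloud if there is none. The total delay is
$$D(X)=\sum_{i=1}^N\sum_{j\in V}w_{ij}\,d(j,S_i),$$
and the *profit* is $L\sum_{i,j}w_{ij}-D(X)$. We omit the delay between a device and its home server because it does not depend on $X$.

If all inter-server delays equal $d_0$, this is the model of [1] with requests of equal size. Its local profits are $d_0w_{ij}$, and its global profits are $(L-d_0)\sum_jw_{ij}$.

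## 4 Lower Bound Strategy

We first use prices to express the delay as a fixed bound plus nonnegative losses. We then design tiles that avoid a loss in exactly two ways, and finally connect these tiles into a matching instance.

### 4.1 Delay Analysis

Give each server a price $p_j>0$, and write $p(S)=\sum_{j\in S}p_j$. For a tile with demand vector $w$, the *cost* of a set $S$ is
$$F_w(S)=p(S)+\sum_jw_j\,d(j,S).$$
The sets of minimum cost are the *options* of the tile. A placement is *perfect* if every tile is stored on one of its options and every server is full.

**Theorem 1.** *Let $B=\sum_i\min F_{w_i}-\sum_jp_jP_j$. If $X$ leaves $f_j$ slots of server $j$ empty, then*
$$D(X)=B+\sum_i\bigl(F_{w_i}(S_i)-\min F_{w_i}\bigr)+\sum_jp_jf_j. \tag{1}$$
*In particular, $D(X)\ge B$, with equality exactly when $X$ is perfect.*

*Proof.* Substitute $\sum_ip(S_i)=\sum_jp_j(P_j-f_j)$ into $D(X)=\sum_i\bigl(F_{w_i}(S_i)-p(S_i)\bigr)$. ∎

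### 4.2 Abstraction Method

An instance of *bounded 3-dimensional matching* (3DM) of size $n$ has three disjoint parts of $n$ elements each. It also has a set of triples, each with one element from every part. Every element lies in one, two or three triples, so there are at most $3n$ triples. A *matching* is a set of disjoint triples, and it is *perfect* if it has $n$ triples. We use two known results.

- **Gap hardness** [14]. For some $\eta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\eta)n$ triples.
- **Exponential hardness** [15]. Under ETH, 3-dimensional matching with $m$ triples and no occurrence bound cannot be decided in time $2^{o(m)}$.

The second result also excludes time $2^{o(n)}$ for the bounded problem. Split an element that lies in more than three triples into $u'$, which keeps two of them, and $u''$, which keeps the rest. Add new elements $v,v'$ to the other two parts, together with the triples $(u',v,v')$ and $(u'',v,v')$. Repeating this step gives an equivalent bounded instance of size $O(m)$.

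We represent a 3DM instance with three kinds of tiles.

**Switches.** Each triple receives a fork and a tile with two options, *on* and *off*. For example, before scaling, let $d(a,b)=d(b,c)=10$ and $d(a,c)=11$, with prices 1000 and demands $99,98,99$ at $a,b,c$. The sets $\{b\}$ and $\{a,c\}$ cost 2980, and every other subset of the fork costs more.

**Wires.** Each element receives a server. A wire is a tile that carries the state of a switch to that server, whose capacity allows exactly one switch to be on.

**Fillers.** In a general network, some outside server may be so well located that it attracts a switch or a wire. We then make it part of an option and call it a *hub*. Fillers occupy the slots that are left over on hubs.

### 4.3 Model Analysis

**Table 1.** Notation

| Symbol | Description |
|---|---|
| $T_1,\dots,T_t$ | Disjoint forks, whose servers are called *ports* |
| $z_s$ | Longest side of $T_s$ |
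| $Q$ | A pool of $t$ further servers |
| $r_j$ | Delay from $j$ to the nearest other server of the current frame |
| $F_T$, $F_T^0$ | Base cost of frame $T$ at the chosen prices and at unit prices |

Fix $t\ge2$ and a network with $\tau(G)\ge4t$.

**Construction 1.** Choose the forks from small to large, and make smaller forks slightly more expensive.

For $s=1,\dots,t$, let $T_s$ be a fork whose longest side $z_s$ is smallest among the forks disjoint from $T_1,\dots,T_{s-1}$. It exists because fewer than $\tau(G)$ servers have been used. Let $Q$ be any $t$ servers that are not ports.

A *frame* is either one of the forks $T_s$, or a pair $\{j,x\}$ with $j$ a port and $x\in Q$. For a frame $T$ and $j\in T$, put $r_j=d(j,T\setminus\{j\})$. Define
$$F_T^0(S)=|S|+\sum_{j\in T}\frac{d(j,S)}{r_j},\qquad F_T(S)=p(S)+\sum_{j\in T}\frac{p_j}{r_j}\,d(j,S).$$
Thus $F_T$ is the cost function of a tile with demand $p_j/r_j$ at each $j\in T$.

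Let $g$ be the least positive value of $F_T^0(S)-|T|$ over all frames $T$ and all $S$ with $|S|\le3$. Put $\varepsilon=\frac14\min\{g,1/L\}$, and set
$$p_j=1+\varepsilon/z_s\ \text{ for } j\in T_s,\qquad p_j=1\ \text{ for all other servers}.$$
We have $F_T\ge F_T^0$ and $p(T)<|T|+\min\{g,1\}\le4$. Consequently, for every $S\subseteq V$,
$$F_T^0(S)>|T|\ \Longrightarrow\ F_T(S)>p(T). \tag{2}$$

**Theorem 2.** *Every frame $T$ has the following properties.*

*(a) $F_T(S)\ge p(T)$ for every nonempty $S\subseteq T$.*

*(b) $F_T(S)>p(T)$ if $S=\emptyset$, or if $|S|\ge2$ and $S\not\subseteq T$.*

*(c) If $T=\{j,x\}$ with $j\in T_s$, then $F_T(\{y\})>p(T)$ for both $y\in T_s\setminus\{j\}$.*

*Proof.* (a) Each $j\in T\setminus S$ has $d(j,S)\ge r_j$, so it contributes at least $p_j$.

(b) If $S=\emptyset$, then $F_T^0(S)>|T|$ because $L>r_j$. The same inequality holds if $|S|\ge|T|$ and $S\ne T$. In both cases (2) applies.

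It remains to treat $T=T_s$, $|S|=2$ and $S\not\subseteq T$. Two servers $j,k\in T$ have a common nearest server $y\in S$. Since $r_j,r_k\le d(j,k)$,
$$\frac{d(j,y)}{r_j}+\frac{d(k,y)}{r_k}\ \ge\ \frac{d(j,y)+d(k,y)}{d(j,k)}\ \ge\ 1. \tag{3}$$
Hence $F_T^0(S)\ge3$, and by (2) we may assume equality. Then the third server $l$ of $T$ lies in $S$, and the left side of (3) equals 1. This excludes $y=l$, which would make the left side at least 2. So $S=\{l,y\}$ with $y\notin T$, and equality in (3) gives
$$r_j=r_k=d(j,k)=d(j,y)+d(y,k).$$

Thus $(j,y,k)$ is a fork with longest side $d(j,k)=r_j<z_s$. It was not chosen at step $s$, so $y\in T_{s'}$ for some $s'<s$. All of $j,y,k$ were available at step $s'$, and therefore $z_{s'}\le d(j,k)<z_s$. It follows that $p_y>p_l$. All prices on $T$ equal $p_l$, so $F_T(S)=2p_l+p_y>p(T)$.

(c) Here $p_y=p_j>1=p_x$. By the triangle inequality,
$$F_T(\{y\})=p_j+\frac{p_j\,d(j,y)+d(x,y)}{d(j,x)}>p_j+1=p(T).\qquad∎$$

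**Construction 2.** Turn each frame into a tile with exactly two options.

**Theorem 3.** *For every frame $T$, one can compute in polynomial time a demand vector, supported on at most four servers, whose options are exactly one of the following pairs.*

- *Plain type: $\{j\}$ and $\{x\}$ if $T=\{j,x\}$, or $\{b\}$ and $\{a,c\}$ if $T$ is a fork $(a,b,c)$.*
- *Hub type: $T$ and $\{h\}$, where the hub $h$ lies neither in $T$ nor in the fork $T_s$ that meets $T$.*

*In particular, each server of $T$ belongs to exactly one of the two options.*

*Proof.* Let $\sigma$ be the minimum of 1 and the positive values of $F_T(S)-p(T)$ with $|S|\le4$. Larger sets cost at least 5. So every set that costs more than $p(T)$ costs at least $p(T)+\sigma$. Put $\delta=\sigma/20$.

*Case 1: $F_T(\{y\})>p(T)$ for all $y\notin T$.* By Theorem 2, the minimum of $F_T$ is $p(T)$, and only nonempty subsets of $T$ attain it. For a fork, $\{a\}$ and $\{c\}$ do not attain it, because $d(a,c)>r_a,r_c$.

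Use the demand $(p_j-\delta)/r_j$ at each $j\in T$, except that the server $b$ of a fork gets $(p_b-2\delta)/r_b$. A set that did not attain the minimum now costs at least $(1-2\delta)(p(T)+\sigma)>p(T)$. The remaining sets have the following costs.

- For a pair, $\{j\}$ and $\{x\}$ cost $p(T)-\delta$, and $T$ costs $p(T)$.
- For a fork, $\{b\}$ and $\{a,c\}$ cost $p(T)-2\delta$, the sets $\{a,b\}$ and $\{b,c\}$ cost $p(T)-\delta$, and $T$ costs $p(T)$.

The tile is therefore of plain type.

*Case 2: $F_T(\{y\})\le p(T)$ for some $y\notin T$.* For $y\notin T$, put $m_y=F_T(\{y\})-p_y>0$. Let $h$ attain
$$\lambda=\max_{y\notin T}\frac{p(T)+\delta-p_y}{m_y}.$$
The assumption of this case gives $\lambda>1$. Hence $F_T(\{h\})<p(T)+\delta$, and so $F_T(\{h\})\le p(T)$. By Theorem 2(c), $h$ is outside the fork that meets $T$.

Use the demand $\lambda p_j/r_j$ at each $j\in T$, and the demand $\delta/d(h,T)$ at $h$. Both $T$ and $\{h\}$ now cost $p(T)+\delta$. Every other set costs more, as follows.

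- A singleton outside $T\cup\{h\}$ costs at least $p(T)+\delta$ by the choice of $\lambda$, plus a positive amount for the demand at $h$.
- A nonempty proper subset of $T$ costs more than $p(T)$ by Theorem 2(a) and $\lambda>1$, plus at least $\delta$ for the demand at $h$.
- Every remaining set costs at least $p(T)+\sigma$ by Theorem 2(b).

The tile is therefore of hub type. ∎

The tile of a fork is its switch, which is *on* when it uses the option that contains $a$. The tile of a pair is its wire.

**Construction 3.** Select switches and wires that behave alike and whose hubs are out of the way.

A pair $(T_s,x)$ with $x\in Q$ determines four tiles: the switch of $T_s$, and the wires from its ports $a,b,c$ to $x$. The list of their four types is the *pattern* of the pair. There are 16 patterns.

Select each fork $T_s$ and each server of $Q$ independently with probability $1/2$. A server is *reserved* if it is selected or lies in a selected fork. The pair $(T_s,x)$ is *usable* if $T_s$ and $x$ are selected and no hub of its four tiles is reserved.

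By Theorem 3, these hubs avoid $T_s\cup\{x\}$, unless $x$ is the hub of the switch. Hence at least $t(t-1)$ pairs are usable with probability at least $2^{-6}$ each. Each such event depends on at most six coins. The method of conditional expectations therefore finds, in polynomial time, a selection with at least $2^{-7}t^2$ usable pairs.

Keep the usable pairs of the most frequent pattern. They form a bipartite graph $\Gamma$ between the $t$ forks and $Q$, with at least $\rho t^2$ edges, where $\rho=2^{-11}$.

**Theorem 4.** *Given a 3DM instance of size $n\le\rho^3t/33$, one can assign in polynomial time distinct servers $x(u)\in Q$ to the elements and distinct forks to the triples, so that the fork of each triple is adjacent in $\Gamma$ to the servers of its three elements.*

*Proof.* Call a member of $Q^3$ *poor* if its entries have fewer than $3n$ common neighbors. Choose three forks independently and uniformly. Let $A\subseteq Q$ be their common neighborhood, and let $Z$ be the number of poor members of $A^3$.

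By convexity, $\mathbb E|A|\ge\rho^3t\ge33n$, and so $\mathbb E|A|^3\ge(33n)^3$. Also $\mathbb EZ\le t^3(3n/t)^3=27n^3$. Some choice of three forks therefore satisfies
$$|A|^3-6^4Z\ \ge\ (33^3-27\cdot6^4)\,n^3\ \ge\ (6n)^3,$$
and we find it by trying all $t^3$ choices. For this choice, $|A|\ge6n$, and at most a fraction $6^{-4}$ of $A^3$ is poor.

Assign the elements to distinct servers of $A$, one at a time, under the following invariant. If $k$ elements of a triple are assigned, then at most a fraction $6^{k-4}$ of its completions to a member of $A^3$ are poor. By Markov's inequality, each of the at most three triples containing the next element rules out at most $|A|/6$ servers. Fewer than $3n\le|A|/2$ servers are already used. So a valid server remains, and we find it by counting.

At the end, no triple is mapped to a poor member of $A^3$. Each of the at most $3n$ triples thus has at least $3n$ suitable forks, and we choose distinct ones greedily. ∎

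Combining the three constructions gives the main result.

**Theorem 5.** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Given a network $G$ and a 3DM instance of size $n\le\tau(G)/C$, it outputs capacities on $G$ with $K\le27n$, demands for $N\le24n$ tiles, and a number $B$. Every placement has delay at least $B$, and delay $B$ is attainable if and only if the instance has a perfect matching.*

*If the bounds on $K$ and $N$ are relaxed to $O(Mn)$, all capacities can be made equal.*

*Proof.* Put $t=33n/\rho^3$ and $C=132/\rho^3$, and apply Constructions 1–3 and Theorem 4. For a triple $(u_1,u_2,u_3)$ with fork $(a,b,c)$, create the switch of the fork and the wires of
$$\{a,x(u_1)\},\qquad\{b,x(u_2)\},\qquad\{c,x(u_3)\}.$$
These ports and element servers are reserved, so none of them is a hub of a created tile.

*Ports.* Give each of these ports capacity 1. Only its switch and its wire have it in an option. When both tiles use options, filling the port exactly forces the option of the wire, given the state of the switch.

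All edges of $\Gamma$ have the same pattern. So for each element $u$, one of two rules holds for all its wires: either a wire occupies $x(u)$ exactly when its switch is on, or it does so exactly when its switch is off.

*Element servers.* Let $\deg u$ be the number of triples containing $u$. Give $x(u)$ capacity 1 under the first rule, and capacity $\deg u-1$ under the second. In both cases, the wires fill $x(u)$ exactly if and only if exactly one triple containing $u$ is on.

*Hubs.* If $h$ is the hub of $k$ created tiles, give it capacity $k$. Add $k$ fillers, each with demand $p_h/L$ at $h$ only. For a filler, $\emptyset$ and $\{h\}$ cost $p_h$, while every other set costs at least $1+1/L>p_h$. So $h$ can be filled exactly, whichever options the other tiles use.

Give all other servers capacity 0. A perfect placement now yields a perfect matching, consisting of the triples that are on. Conversely, a perfect matching determines options for all switches and wires, and the fillers complete them to a perfect placement. Theorem 1 supplies $B$.

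There are at most $12n$ switches and wires, and at most $12n$ fillers. Ports, element servers and hubs have total capacity at most $9n+6n+12n$.

To equalize the capacities, let $P=\max_jP_j\le12n$. Raise the capacity of each server $j$ to $P$, and add $P-P_j$ tiles with demand 2 at $j$ only. The only option of such a tile is $\{j\}$, so the existence of a perfect placement is unaffected.

Finally, there are $O(M^2)$ frames, and each is examined on $O(M^4)$ sets. Each price and demand is obtained from the delays by a bounded number of arithmetic operations. The run time and the output length are therefore polynomial. ∎

The constant $C$ is very large because of Construction 3. If all inter-server delays lie within a factor $3/2$ of one another, then $F_T^0(\{y\})>|T|$ for all $y\notin T$, so every tile is plain. Construction 3 is then unnecessary, $t=3n$ suffices, and all capacities can be set to 2.

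## 5 Consequences

### 5.1 Run Time

A *deployment* is a sequence of networks $G_M$ with $M$ servers, where $G_M$ can be computed in time polynomial in $M$. Let $|I|$ denote the length of a caching instance.

**Theorem 6.** *Fix a deployment with $\tau(G_M)\ge M^\gamma$ for some $\gamma>0$ and all large $M$. The following hold for exact caching on its networks.*

*(a) It is NP-hard, even with equal capacities.*

*(b) With arbitrary capacities, it can be solved in time $4^K|I|^{O(1)}$, but not in time $2^{o(K)}|I|^{O(1)}$ unless ETH fails.*

*(c) If $\tau(G_M)=\Omega(M)$, it cannot be solved in time $2^{o(M)}|I|^{O(1)}$ unless ETH fails, even with equal capacities.*

*Proof.* Apply Theorem 5 with $M=O(n^{1/\gamma})$, or with $M=O(n)$ for (c). The lower bounds follow from the two results quoted in Sect. 4.2.

The upper bound is the dynamic program of [5], which processes the tiles in order and records the remaining capacities. There are $\prod_j(P_j+1)\le2^K$ states. Each tile has at most $2^K$ choices, because at most $K$ servers have positive capacity. ∎

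All three parts apply to every deployment of the following kinds.

- *Nearly equal delays.* If the delays are pairwise distinct, every three servers form a fork, so $\tau=M-2$. An arbitrarily small perturbation of the model of [1] has this property.
- *Servers on a line.* Let $d$ be the distance along a line, plus a fixed overhead $d_0\ge0$. Again $\tau=M-2$, whatever the spacing.
- *Bounded-degree topologies.* Let $d$ be the hop distance in a connected graph of constant maximum degree $\Delta$, such as a ring or a grid. For $M>\Delta+1$, each server is an end of a shortest two-hop path, which is a fork. Each server lies on at most $2\Delta^2$ two-hop paths, so $\tau\ge M/(4\Delta^2)$.
- *Two load levels.* Let $d(j,k)=d_0+q_j+q_k$, where half of the servers have a small queuing delay $q_j$ and the rest have a larger one. A lightly loaded server forms a fork with any two heavily loaded ones, so $\tau\ge\lfloor M/4\rfloor$.

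### 5.2 Approximation Performance

When only finitely many delay values occur, the same reduction gives a constant gap. In this subsection the capacities are arbitrary.

**Theorem 7.** *Let $\mathcal G$ be a class of networks with a fixed cloud delay and with inter-server delays in a fixed finite set. Suppose that a member with $\tau\ge s$ can be constructed in time polynomial in $s$. Then, for some $\theta>0$, it is NP-hard on $\mathcal G$ to approximate the minimum delay within $1+\theta$, or the maximum profit within $1-\theta$.*

*Proof.* Use the instance of Theorem 5 with $N\le24n$. The numbers $g,\varepsilon,\sigma,\lambda$, the prices and the demands all range over finite sets that depend only on $\mathcal G$. Each tile has demand at no more than four servers and has minimum cost below 5.

Suppose that $S$ is not an option of a tile. If $|S|\le5$, its excess cost lies in a fixed finite set of positive numbers. Otherwise the excess is at least $|S|-5$. In both cases it is at least $\kappa(1+|S|)$, for a constant $\kappa\in(0,1]$.

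Count one *defect* for each empty slot, for each tile that does not use an option, and for each copy of such a tile. By (1), a placement with $\beta$ defects has delay at least $B+\kappa\beta$.

Call an element $u$ *clean* if no defect concerns $x(u)$, the wires of $u$, their ports, or the switches of the triples containing $u$. At most $3\beta$ elements are not clean. As in Theorem 5, a clean element lies in exactly one triple that is on. At least $n-3\beta$ triples are therefore on, and at most $9\beta$ of them contain an element that is not clean. The others form a matching of size at least $n-12\beta$.

So if every matching has at most $(1-\eta)n$ triples, every placement has delay at least $B+\kappa\eta n/12$. If a perfect matching exists, delay $B$ is attained. Delay and profit both lie between 0 and $L\sum_{i,j}w_{ij}=O(n)$, so this additive gap gives a constant factor for each objective. ∎

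We say that a class is *closed under doubling* if every member has two disjoint copies inside some member. One example is a fixed table of delays within and between zones, with any number of servers per zone. Another consists of any number of copies of a fixed domain, or of parts of it, joined by a uniform backbone delay.

**Theorem 8.** *Let $\mathcal G$ be a class of networks with a fixed cloud delay and with inter-server delays in a fixed finite set. Suppose that $\mathcal G$ is closed under server removal and doubling. If all its members are hierarchical, exact caching on $\mathcal G$ takes polynomial time. Otherwise, both objectives are NP-hard to approximate within some constant factor.*

*Proof.* The first statement is the minimum-cost flow result of Korupolu et al. [3].

Suppose that some member contains a fork. By repeated doubling, members contain arbitrarily many disjoint copies of it. Order these copies, and color each pair by the $3\times3$ table of delays from the earlier copy to the later one. There are finitely many colors. By Ramsey's theorem, one fixed table occurs on all pairs of arbitrarily large sets of copies.

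By closure under removal, $\mathcal G$ contains, for every $s$, the network of $s$ copies joined by this table. That network has $\tau\ge s$ and can be written down in polynomial time, so Theorem 7 applies. ∎

## 6 Conclusion

This paper shows how far the exactness of OKSP can be extended beyond equal delays. Flow methods reach the hierarchical networks. Unless P = NP, no polynomial-time exact algorithm exists for any metric deployment that is $M^{\Omega(1)}$ server removals away from a hierarchy, however small its delay differences are. The reason is that every selected fork yields a switch, either by itself or together with the outside server that disturbs it.

Our results do not classify deployments with small positive $\tau$, and some of these are also hard. Let one server be at delay 1 from all others, which are at delay $3/2$ from one another. Then $\tau=1$, but Sect. 4.3 applies with disjoint triples of the other servers in place of the forks: the equality case of Theorem 2(b) cannot occur, and every switch is of hub type. A classification for small $\tau$, and an extension to asymmetric delays, remain open.

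## Appendix – Reduction Algorithm

**Algorithm 1.** Encode-Matching, for a network $G$ and a 3DM instance of size $n\le\tau(G)/C$.

1. Set $t=33n/\rho^3$. Choose $T_1,\dots,T_t$ greedily by longest side, choose $Q$, and set the prices.
2. Compute the tile of every frame by Theorem 3.
3. Select forks and pool servers by conditional expectations, and form $\Gamma$.
4. Assign the elements and triples by Theorem 4.
5. Create one switch and three wires per triple. Add the fillers and set the capacities as in Theorem 5.
6. Return the caching instance and the bound $B$.

## References

1. Xia, J., Chen, L., Tang, Y., Yang, T., Wang, W.: Multi-MEC cooperation based VR video transmission and cache using k-shortest paths optimization. arXiv:2303.04626 (2023)
2. Leff, A., Wolf, J.L., Yu, P.S.: Replication algorithms in a remote caching architecture. IEEE Trans. Parallel Distrib. Syst. 4(11) (1993)
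3. Korupolu, M.R., Plaxton, C.G., Rajaraman, R.: Placement algorithms for hierarchical cooperative caching. J. Algorithms 38(1) (2001)
4. Baev, I., Rajaraman, R., Swamy, C.: Approximation algorithms for data placement problems. SIAM J. Comput. 38(4) (2008)
5. Angel, E., Bampis, E., Pollatos, G.G., Zissimopoulos, V.: Optimal data placement on networks with constant number of clients. arXiv:1004.4420 (2010)
6. Etesami, S.R.: An improved (1+2e)-approximation algorithm for metric data placement. arXiv:2611.13224 (2026)
7. Dehghan, M., et al.: On the complexity of optimal routing and content caching in heterogeneous networks. arXiv:1501.00216 (2015)
8. Poularakis, K., Tassiulas, L.: On the complexity of optimal content placement in hierarchical caching networks. IEEE Trans. Commun. 64(5) (2016)
9. Pathegama, M., Cadambe, V.: Latency-optimal geo-distributed storage over structured networks. arXiv:2609.05229 (2026)
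10. Ganian, R., Mc Inerney, F., Tsigkari, D.: Parameterized complexity of caching in networks. arXiv:2412.16585 (2024)
11. Gul, F., Stacchetti, E.: Walrasian equilibrium with gross substitutes. J. Econ. Theory 87(1) (1999)
12. Marx, D.: Can you beat treewidth? Theory Comput. 6 (2010)
13. Fox, J., Sudakov, B.: Dependent random choice. Random Struct. Algorithms 38 (2011)
14. Petrank, E.: The hardness of approximation: gap location. Comput. Complexity 4 (1994)
15. Jansen, K., Land, F., Land, K.: Bounding the running time of algorithms for scheduling and packing problems. SIAM J. Discrete Math. 30(1) (2016)
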